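\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\gE}{\gamma_{\mathrm E}}
\newcommand{\dev}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Cost of Zero-Error Classification\\ in a Large Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic zero-error protocols for the test $\sum_{i=1}^n h_iX_i\gtrless a$, where $h_i\in\{-1,+1\}$, the $X_i$ are independent and uniform on $[0,1)$, and only node $i$ observes $X_i$. When $a$ is the mean of the sum, Vaishampayan bounded the optimal sum rate in a network with a leader node between $n$ and about $1.29\,n\log_2 n$. We show that it is $\frac n2\log_2 n+O(n)$. For the same threshold, the least entropy of a protocol, a measure that does not charge for feedback, is
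\[
\tfrac n2\log_2\left(6e^{\gE}n\right)+\Theta(\sqrt n),
\]
where $\gE$ is Euler's constant. We determine the least entropy to within $O(\sqrt n)$ uniformly over all thresholds. When the threshold differs from the mean by a fixed nonzero multiple of $n$, we also find the exact limit of the sum rate per node, feedback included. One of our lower bounds is an explicit inequality for every $n$, which gives the known optimum of four bits at $n=2$.
\end{abstract}

\section{Introduction}
Each of $n$ sensors observes one coordinate of a point $\bX$ drawn uniformly from the unit cube. The sensors must decide, without error, whether a signed sum of the coordinates exceeds a threshold. Vaishampayan~\cite{V19} analyzed a bit-exchange protocol for this task. For equally likely classes, his upper and lower bounds differ by a factor of order $\log n$, and he left the cause of this gap open. We close the gap and find the leading constant. For the entropy of a protocol, the quantity bounded from below in~\cite{V19}, we also find the second term exactly and the order of the third.

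Sec.~\ref{sec:back} reviews earlier work, and Sec.~\ref{sec:setup} gives the model and the main theorem. Protocols are constructed in Secs.~\ref{sec:staged} and~\ref{sec:feedback}, and matching lower bounds are proved in Sec.~\ref{sec:lower}. Examples and conclusions follow in Secs.~\ref{sec:examples} and~\ref{sec:summary}.

\section{Background}
\label{sec:back}
A deterministic protocol partitions its inputs into combinatorial rectangles~\cite{Yao}, and its average cost is at least the entropy of this partition~\cite{OE}. The closest work to ours is~\cite{V19}. For equally likely classes, it gives the lower bound $n$ by estimating the largest rectangle, and the upper bound $\frac12(1+\log_2 3)n\log_2n+O(n)$ by exchanging binary digits. For thresholds a fixed nonzero multiple of $n$ from the mean, it shows that the cost is of order $n$, without the optimal constant. The comparison of two uniform variables is solved in~\cite{V17,V19} by a self-similarity argument, and costs four bits. We use the bit-exchange protocol of~\cite{V19} as a subroutine, together with the observation made there that each round leaves a rescaled copy of the problem.

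Li and El Gamal~\cite{LE} estimate the entropy of the dyadic decomposition of a set through its erosion entropy, an expected logarithm of the inverse distance to the boundary. A similar expectation appears here, in a bound for all rectangular partitions. Our function $\Phi$ comes from an inequality of Harremo\"es and Tops{\o}e~\cite{HT}. Mixtures of two neighboring uniform quantizers play a similar role in entropy-constrained quantization~\cite{GL}.

Thresholds of sums have also been studied with errors allowed, both for worst-case integer inputs~\cite{Nisan,Viola} and for random bits in streaming and two-party models~\cite{BGW,DS}. Those results do not determine the zero-error average cost considered here.

\section{Problem Setup}
\label{sec:setup}
Let $X_1,\ldots,X_n$, $n\ge2$, be independent and uniform on $[0,1)$. Let $m$ of the weights $h_i\in\{-1,+1\}$ be positive. As in~\cite{V19}, put $\gamma=a/n+1/2-m/n$. Replace $X_i$ by $1-X_i$ whenever $h_i=-1$. The class is then the sign of
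\[
S:=\sum_{i=1}^nX_i-t,\qquad t:=n(1/2+\gamma).
\]
No communication is needed unless $|\gamma|<1/2$. Define
\[
V:=\frac2n\sum_i\left(X_i-\tfrac12\right),\quad Z:=\frac{2S}n=V-2\gamma,\quad D:=|Z|.
\]
Then $EV=0$ and $EV^2=1/(3n)$. We also write
\[
d:=2|\gamma|,\qquad \delta:=|\gamma|+n^{-1/2}.
\]
Throughout, $\log=\log_2$, and $|A|$ is the Lebesgue measure of a set $A$. The positive constants $c,C$ may change from line to line. These and the constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Two Measures of Cost}
A \emph{protocol} $\cP$ is a rooted tree, possibly infinite. Each vertex $v$ carries a rectangle $B(v)=\prod_iB_i(v)$ with Borel sides, and the root carries the cube. At an internal vertex one node $i$ speaks, and its message splits $B_i(v)$ into finitely many parts, one for each child. We ignore rectangles of measure zero. The protocol is \emph{zero-error} if almost every input reaches a leaf and the class is almost everywhere constant on each leaf. Its \emph{entropy} $H(\cP)$ is the entropy of the leaf reached. Let $H^*$ be the infimum of $H(\cP)$ over zero-error protocols.

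The \emph{sum rate} also counts feedback. We use the arrangement of the protocol in~\cite{V19}: a leader with no input has a separate link to each sensor, and a message from an alphabet of size $k\ge2$ costs $\log k$ bits. A sensor sees only its own input and link. The earlier messages on a link determine whether its conversation has ended and, if not, the next sender and alphabet. Thus silence and timing convey nothing. All nodes are deterministic, and all of them, including the leader, must output the class almost surely. Let $R^*$ be the infimum of the expected total cost.

\begin{lemma}\label{lem:RH}
$R^*\ge H^*$. If $1<t<n-1$, then $R^*\ge H^*+n$.
\end{lemma}
\begin{proof}
The messages sent to the leader form a zero-error protocol tree. Their costs satisfy Kraft's inequality, so their expected cost is at least $H^*$. Suppose sensor $i$ finishes on input $x_i$ without receiving a message. Then it does so, with the same output, for all values of the other inputs. If $1<t<n-1$, both classes have positive probability given $X_i=x_i$, so such $x_i$ form a null set. Hence each sensor almost surely receives at least one bit.
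\end{proof}

\subsection{The Main Theorem}
Let $\Phi:(0,\infty)\to[0,\infty)$ be the function with
\[
\Phi(1/k)=\log k,\qquad k=1,2,\ldots,
\]
that is linear between consecutive points $1/k$ and vanishes on $[1,\infty)$. It is convex and nonincreasing.

\begin{theorem}\label{thm:main}
(i) Uniformly over $n\ge2$ and $|\gamma|<1/2$,
\[
H^*=nE\Phi(D)+O(\sqrt n),\qquad R^*=n\log\frac1\delta+O(n).
\]
(ii) If $\gamma=0$, then $R^*=\frac n2\log n+O(n)$, and for all large $n$,
\[
c\sqrt n\le H^*-\frac n2\log\left(6e^{\gE}n\right)\le C\sqrt n .
\]
(iii) For fixed $0<|\gamma|<1/2$, with constants depending on $\gamma$,
\begin{align*}
H^*&=n\Phi(2|\gamma|)+O(\sqrt n),\\
R^*&=n\bigl(1+\Phi(2|\gamma|)\bigr)+O\bigl(\sqrt{n\log n}\bigr).
\end{align*}
\end{theorem}

\subsection{Preliminary Estimates}
We use four published results.
\begin{itemize}
\item \emph{Hoeffding--Azuma}~\cite{Hoeffding}. A sum of martingale differences, bounded in absolute value by constants $c_i$, exceeds $x\ge0$ with probability at most $\exp(-x^2/(2\sum c_i^2))$.
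\item \emph{Berry--Esseen}~\cite[Sec.~XVI.5]{Feller}. If independent centered variables are bounded by $1$ and have total variance $\sigma^2$, the distribution function of their sum is uniformly within $C/\sigma$ of that of $N(0,\sigma^2)$.
\item \emph{Local Edgeworth expansion}~\cite[Sec.~XVI.2]{Feller}. The density of $\sqrt{3n}\,V$ is uniformly within $O(1/n)$ of the standard normal density. (The term of order $n^{-1/2}$ vanishes by symmetry.)
\item \emph{Harremo\"es--Tops{\o}e}~\cite{HT}. Every discrete probability distribution $(p_k)$ satisfies
\begin{equation}\label{eq:HT}
\sum_kp_k\log(1/p_k)\ge\Phi\Bigl(\sum_kp_k^2\Bigr).
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:basic}
Let $r(x):=\Phi(x)-\log(1/x)$.
\begin{enumerate}
\item[(a)] $0\le r(x)\le2x^2$ and $|r(x)-r(y)|\le2|x-y|$.
\item[(b)] $\Pr[D\le x]\le Cx/\delta$ for all $x>0$.
\item[(c)] $E\log|\mu+V|=\log|\mu|+O(1/(n\mu^2))$ for $\mu\ne0$.
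\item[(d)] $E\log(1/|V|)=\frac12\log(6e^{\gE}n)+O(n^{-1}\log^2n)$.
\item[(e)] If $n^{-1/4}\le d<1$, then $E\Phi(D)$ and $\Phi(ED)$ both equal $\Phi(d)+O(n^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $x\ge1$ we have $r(x)=\log x$. On $[\frac1{k+1},\frac1k]$, $r$ is concave and vanishes at both ends, and $r'(x)=(1/x-1/\xi)\log e$ for some $\xi$ in that interval. There $|r'|\le\log e$, and so $r\le(\log e)/(2k(k+1))\le2x^2$.

(b) The density of $V$ is symmetric and unimodal, and at $v$ it is at most $\min(C\sqrt n,1/(2|v|))$. The first bound gives $\Pr[D\le x]\le Cx\sqrt n$. The second gives $\Pr[D\le x]\le x/|\gamma|$ for $x\le|\gamma|$, and this is trivial for larger $x$.

(c) Let $u=V/\mu$, with variance $\sigma^2=1/(3n\mu^2)$. Jensen's inequality gives $E\ln|1+u|\le\sigma^2/2$. In the other direction,
\[
\ln|1+u|\ge u-u^2+\mathbf 1\{|1+u|<\tfrac12\}\ln|1+u|.
\]
By unimodality, the density of $u$ outside $(-\frac12,\frac12)$ is at most $4\Pr[u>\frac14]\le64\sigma^2$. The right side therefore has mean at least $-C\sigma^2$.

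(d) A standard normal $G$ has $E\ln|G|=-(\gE+\ln2)/2$. Integrate $\ln|x|$ against the difference of the densities of $\sqrt{3n}\,V$ and $G$. The range $|x|\le\ln n$ contributes $O(n^{-1}\log^2n)$. The rest contributes $O(1/n)$, since both variables have tails at most $2e^{-x^2/6}$.

(e) Combine (a) and (c) with $E|D-d|\le n^{-1/2}$ and $d\le ED\le(d^2+1/(3n))^{1/2}\le d(1+n^{-1/2})$.
\end{proof}

\section{The Staged Refinement Protocol}
\label{sec:staged}
In our protocols the current rectangle is always a box, that is, a product of intervals. The entropy is $E\sum_i\log(1/\lambda_i)$, where $\lambda_i$ is the final width of interval $i$.

Let $\hat Z$ be the value of $Z$ at the center of a box, and let $\bar w$ be its mean width. Then $|Z-\hat Z|\le\bar w$ on the box, so the class is known if $|\hat Z|\ge\bar w$. We call such a box \emph{decided}. On an undecided box $D<2\bar w$. Hence a box containing $\bX$ is decided once $\bar w\le2^{-T}$, where
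\[
T:=\min\{k\ge0:2^{1-k}\le D\}.
\]
By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:T}
\Pr[T>k]\le C2^{-k}/\delta,\qquad ET^2=O(\log^2n).
\end{equation}
In a round of \emph{bit exchange}, every node halves its interval. At most $T$ rounds are needed. We shall do better by steering all the widths toward $D$.

\subsection{Splitting to a Target}
Suppose $b$ nodes have intervals of the same width $w$. We \emph{split them to target} $x>0$ as follows. If $x\ge w$, nothing is sent. Otherwise write $x/w=\theta/k+(1-\theta)/(k+1)$, with an integer $k\ge1$ and $\theta\in[0,1]$. The first $\lfloor\theta b\rfloor$ nodes divide their intervals into $k$ equal parts, and the others into $k+1$. Each node names the part that contains its input.

\begin{lemma}\label{lem:split}
The new widths $w_i'$ lie in $[\min(w,x/2),2x]$, have sum at most $bx$, and satisfy
\[
\sum_i\log\frac1{w_i'}\le b\left[\Phi(x)+\frac{2x^2}{w^2}\mathbf 1\{w<1\}\right]+1.
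\]
\end{lemma}
\begin{proof}
The first two claims follow from the construction. The sum of logarithms is at most $b[\log(1/w)+\Phi(x/w)]+1$. The bracket equals $\Phi(x)$ if $w=1$. In general it equals $\log(1/x)+r(x/w)$, and Lemma~\ref{lem:basic}(a) applies.
\end{proof}

\subsection{Thresholds Away from the Mean}
\begin{lemma}\label{lem:staged}
If $d\ge n^{-1/4}$, some zero-error protocol has entropy at most $n\Phi(d)+C\sqrt n$.
\end{lemma}
\begin{proof}
We may assume that $d<1$ and, by reflection, that $EZ=d$. Bit exchange handles bounded $n$, so let $n$ be large. Put $J=\lceil\frac1{10}\log n\rceil$ and $q=\lfloor\log(dn^{1/4})\rfloor\ge0$. For $0\le j\le J$ let
\[
n_j=\lceil n8^{-j}\rceil,\quad b_j=n_j-n_{j+1},\quad w_j=\min(1,2^{q-j}),
\]
where $n_{J+1}=0$. Since $n^{1/10}\le2^J\le2n^{1/10}$,
\begin{equation}\label{eq:par}
\begin{gathered}
n_j\le2n8^{-j},\qquad d/4\le w_j\le dn^{1/4}2^{-j},\\
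w_j>dn^{1/4}2^{-j-1}\quad\text{if }w_j<1.
\end{gathered}
\end{equation}

\emph{The protocol.} Stage $j$, for $0\le j\le J$, begins with $n_j$ active nodes, all of width $w_j$. Let $\hat Z_j$ be the current center value, and define $d_j$ by
\begin{equation}\label{eq:budget}
n\hat Z_j=\sum_{l<j}b_ld_l+n_jd_j .
\end{equation}
In particular $d_0=d$. If $|d_j-d|>d/2$, we \emph{abort} this and all later stages, and set $d_l=d_j$ for $l>j$. Otherwise $b_j$ active nodes are split to target $d_j$ and retire. If $j<J$ and $w_{j+1}<w_j$, the remaining active nodes halve their intervals. The stages are carried out even if the box is already decided.

After stage $J$, or after an abort, all $n$ nodes take turns halving their intervals, in cyclic order, until the box is decided. Let $N\le nT$ be the number of these final halvings. The protocol is zero-error.

\emph{The targets stay near $d$.} If stage $j<J$ is carried out, \eqref{eq:budget} gives
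\[
n_{j+1}(d_{j+1}-d_j)=n(\hat Z_{j+1}-\hat Z_j).
\]
Given the past, the right side is a sum of $n_j$ independent centered terms, each bounded by $w_j$. Thus $d_j-d$ is a sum of martingale differences whose squared bounds total
\begin{equation}\label{eq:var}
\sum_{l<j}\frac{n_lw_l^2}{n_{l+1}^2}\le C\min\left(\frac{8^j}n,\frac{d^22^j}{\sqrt n}\right).
\end{equation}
Here we used $w_l\le1$ and \eqref{eq:par}. So $Ed_j=d$, and \eqref{eq:var} bounds $E(d_j-d)^2$. An abort occurs exactly when $|d_J-d|>d/2$. By the Hoeffding--Azuma inequality,
\begin{equation}\label{eq:abort}
\Pr[\text{abort}]\le2\exp(-cn^{2/5}).
\end{equation}

\emph{Cost of the stages.} With $u=(x-d)/d$, let
\[
Q(x)=\Phi(d)-u\log e+4u^2+2|x-d|.
\]
For $|u|\le1/2$ we have $Q(x)\ge\Phi(x)$, by Lemma~\ref{lem:basic}(a) and $\ln(1+u)\ge u-u^2$. For $|u|>1/2$ we have $Q(x)\ge0$. Hence, by \eqref{eq:var},
\begin{align*}
E[\Phi(d_j);\text{ stage $j$ is carried out}]&\le EQ(d_j)\\
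&\le\Phi(d)+C4^j/\sqrt n.
\end{align*}
If stage $j$ is carried out and $w_j<1$, then \eqref{eq:par} gives $2d_j^2/w_j^2\le18\cdot4^j/\sqrt n$. By Lemma~\ref{lem:split}, the widths at retirement contribute at most
\[
\sum_{j=0}^J\left[b_j\left(\Phi(d)+\frac{C4^j}{\sqrt n}\right)+1\right]\le n\Phi(d)+C\sqrt n
\]
to the entropy. Nodes still active at an abort contribute at most $nJ\Pr[\text{abort}]=O(1)$. Each final halving adds one bit, so it remains to show that $EN=O(\sqrt n)$.

\emph{Cost of the final halvings.} Condition on the history at the start of stage $J$, and suppose there is no abort. The retired widths are at most $3d$, and
\[
n_Jw_J^2\le2nd^2\sqrt n\,2^{-5J}\le2nd^2 .
\]
So the squares of the current widths sum to at most $11nd^2$.

After stage $J$, every width is at least $d/4$. By \eqref{eq:budget}, the widths then sum to at most $n\hat Z_J$. Fix $0\le s\le n$, and let $\hat Z'$ be the center value of the box obtained by $s$ further halvings. Its widths sum to at most $n\hat Z_J-sd/8$. Therefore $N>s$ implies
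\[
n(\hat Z'-\hat Z_J)<-sd/8 .
\]
The conditioning fixes all the subdivisions involved. The left side is thus a sum of independent centered terms, each bounded by the width of its node at the start of stage $J$. It follows that
\[
\Pr[N>s,\text{ no abort}]\le e^{-s^2/(1408n)},\qquad0\le s\le n.
\]
Let $F$ be the event that there is an abort or $N>n$. Summing over $s$ gives $E[N;F^c]=O(\sqrt n)$. The case $s=n$, together with \eqref{eq:T} and \eqref{eq:abort}, gives $E[N;F]\le n(ET^2\Pr[F])^{1/2}=O(1)$.
\end{proof}

\subsection{Arbitrary Thresholds}
\begin{theorem}\label{thm:upper}
$H^*\le nE\Phi(D)+C\sqrt n$ for all $|\gamma|<1/2$.
\end{theorem}
\begin{proof}
For $d\ge n^{-1/4}$, use Lemmas~\ref{lem:staged} and~\ref{lem:basic}(e). Otherwise begin with bit exchange. Let $Y_k$ be $2^k$ times the center value after $k$ rounds. Then $Y_k=2Y_{k-1}+\zeta_k$, where $\zeta_k$ is the average of $n$ fresh random signs. Stop at the first round $\tau$ with $|Y_\tau|\ge n^{-1/4}$. We have $1\le\tau\le T$, and
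\[
E\zeta_\tau^2\le E\sum_{k\le\tau}\zeta_k^2=\frac{E\tau}n=O\left(\frac{\log n}n\right).
\]
Consequently $EY_\tau^2\le8n^{-1/2}+2E\zeta_\tau^2=O(n^{-1/2})$.

Given the first $\tau$ rounds, rescale the box to the unit cube. Then $2^\tau Z=Y_\tau+V'$, with $V'$ distributed as $V$. This is the original problem with $|Y_\tau|$ in place of $d$, and we finish with Lemma~\ref{lem:staged}. By Lemma~\ref{lem:basic}(a), the total entropy is at most
\[
nE\left[\tau+\log(1/|Y_\tau|)+2Y_\tau^2\right]+C\sqrt n.
\]
Lemma~\ref{lem:basic}(c), applied conditionally with $\mu=Y_\tau$, gives
\[
E[\tau+\log(1/|Y_\tau|)]=E\log(1/D)+O(n^{-1/2}).
\]
Finally, $\log(1/D)\le\Phi(D)$.
\end{proof}

\section{Protocols with Little Feedback}
\label{sec:feedback}
The staged protocol requires the nodes to know their targets. When feedback is charged, we use simpler schemes.

\begin{theorem}\label{thm:feedback}
$R^*\le n\log(1/\delta)+Cn$ for all $|\gamma|<1/2$. For fixed $0<|\gamma|<1/2$,
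\[
R^*\le n(1+\Phi(d))+O\bigl(\sqrt{n\log n}\bigr),
\]
with a constant depending on $\gamma$.
\end{theorem}
\begin{proof}
Each sensor first sends $k_0=\lceil\log(2/\delta)\rceil$ binary digits, with no feedback. The leader then sends every sensor a ternary symbol, which either gives the class or requests one more digit. This is repeated until the box is decided. The cost is at most
\[
nk_0+n(1+\log3)\bigl(1+(T-k_0)^+\bigr).
\]
By \eqref{eq:T}, $E(T-k_0)^+=O(1)$, which proves the first claim. The cost also has second moment $O(n^2\log^2n)$.

For fixed $\gamma\ne0$ and large $n$, put $s=2\sqrt{(\ln n)/n}$ and split all nodes to target $d-s$. This needs no feedback and costs at most $n\Phi(d-s)+1$ bits. The mean width is at most $d-s$, and $|\hat Z-EZ|\le s$ except with probability $2e^{-ns^2/2}=2n^{-2}$. The leader sends each sensor one bit, saying whether $|\hat Z-EZ|\le s$. If so, the box is decided and the class is the sign of $EZ$. If not, the first protocol is run from the start. By Cauchy--Schwarz this adds $O(\log n)$ to the expected cost. The claim follows because $\Phi$ is Lipschitz near $d$.
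\end{proof}

\section{Lower Bounds for Interactive Protocols}
\label{sec:lower}
Fix a zero-error protocol of finite entropy $H$. Let $A=\prod_iA_i$ be the leaf rectangle containing $\bX$, and let $\lambda_i=|A_i|$. The sides need not be intervals. We have $H=\sum_iE\log(1/\lambda_i)$. We write $\bX_{-i}$ for the inputs other than $X_i$.

\subsection{A Lower Bound for Every $n$}
Define the relative position of $X_i$ in its side by
\[
U_i=\begin{cases}|A_i\cap[0,X_i]|/\lambda_i,&\text{if $S>0$ a.e.\ on }A,\\
|A_i\cap[X_i,1]|/\lambda_i,&\text{if $S<0$ a.e.\ on }A.\end{cases}
\]
Given $A$, the $X_i$ are independent and uniform on the sets $A_i$. So the $U_i$ are independent and uniform on $[0,1]$, and jointly independent of $A$. Also, $U_i$ is independent of $(A,\bX_{-i})$.

Suppose $S>0$ a.e.\ on $A$, and let $l_i$ be the essential infimum of $A_i$. Then $\sum_il_i\ge t$, and $\lambda_iU_i\le X_i-l_i$ almost surely. The other case is symmetric, so
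\begin{equation}\label{eq:key}
\sum_i\lambda_iU_i\le|S|\quad\text{almost surely}.
\end{equation}
Taking expectations gives
\begin{equation}\label{eq:mean}
\frac1n\sum_iE\lambda_i\le ED .
\end{equation}

For $y>0$ put $\dev y=\min(1,|\ln y|)$. The following facts are elementary:
\begin{gather}
\dev{1/y}=\dev y,\qquad\dev{yz}\le\dev y+\dev z,\nonumber\\
\tfrac12\min(1,|y-1|)\le\dev y\le2\min(1,|y-1|),\label{eq:dev}\\
\ln(1/y)\ge1-y+\dev y^2/3.\label{eq:tangent}
\end{gather}
Let $U_s=\sum_iU_i$ and $y_i=\lambda_iU_s/|S|$, and define
\[
\Lambda:=n\bigl(E\log U_s-E\log|S|\bigr).
\]
The number $\Lambda$ depends only on $n$ and $t$.

\begin{theorem}\label{thm:finite}
For every $n\ge2$ and $|\gamma|<1/2$,
\[
H\ge\Lambda+\frac13\sum_iE\bigl[U_i\dev{y_i}^2\bigr]\ge\Lambda .
\]
Also, $H\ge n\Phi(ED)$.
\end{theorem}
\begin{proof}
The weights $p_i=U_i/U_s$ sum to one, have mean $1/n$, and are independent of $A$. Thus $H=nE\sum_ip_i\log(1/\lambda_i)$, and
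\[
H-\Lambda=nE\sum_ip_i\log(1/y_i).
\]
By \eqref{eq:key}, $\sum_ip_i(1-y_i)\ge0$. The first claim now follows from \eqref{eq:tangent}, since $np_i\ge U_i$ and $\log e>1$.

For the second claim, condition on $\bX_{-i}$. Almost surely, the leaves partition the range of $X_i$, up to a null set, into sets of measures $\mu_1,\mu_2,\ldots$, and $\lambda_i=\mu_k$ on the $k$th set. So \eqref{eq:HT} says that
\[
E[\log(1/\lambda_i)\mid\bX_{-i}]\ge\Phi\bigl(E[\lambda_i\mid\bX_{-i}]\bigr).
\]
Average over $\bX_{-i}$ and $i$. Since $\Phi$ is convex and nonincreasing, \eqref{eq:mean} completes the proof.
\end{proof}

The variable $2U_s/n$ is distributed as $1+V$. Lemma~\ref{lem:basic}(c) therefore gives
\begin{equation}\label{eq:Lambda}
\Lambda=nE\log(1/D)+O(1).
\end{equation}

\subsection{The Term of Order $\sqrt n$}
If $H$ is close to $\Lambda$, Theorem~\ref{thm:finite} forces most final sides to have measure close to $D$. The measure of an earlier side must then be close to an integer multiple of $D$. We show that when the sides first shrink to $n^{-1/4}$, too little is known about $D$ to arrange this.

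\begin{theorem}\label{thm:root}
If $\gamma=0$ and $n$ exceeds an absolute constant, then $H\ge\Lambda+c\sqrt n$.
\end{theorem}
\begin{proof}
Put $\epsilon=n^{-1/4}$, $K=40$ and $\eta=K^{-5}/8$. Let
\[
S_i=\sum_{j\ne i}\left(X_j-\tfrac12\right),\quad D_i=\frac{2|S_i|}n,\quad\xi_i=\dev{\lambda_i/D_i}.
\]
We bound $\frac1n\sum_iE\xi_i$ from above and from below.

\emph{Step 1: the upper bound.} The variable $\xi_i$ is a function of $(A,\bX_{-i})$, so $E\xi_i=2E[U_i\xi_i]$. Moreover,
\[
\xi_i\le\dev{y_i}+\dev{|S|/|S_i|}+\dev{2U_s/n}.
\]
We have $|S-S_i|\le1/2$ and $|S_i|\le n$, and $S_i$ has density at most $C/\sqrt n$. By \eqref{eq:dev}, the second term has mean $O(n^{-1/2}\log n)$. The third has mean at most $2E|V|=O(n^{-1/2})$. Cauchy--Schwarz and Theorem~\ref{thm:finite} now give
\begin{equation}\label{eq:xiup}
\frac1n\sum_iE\xi_i\le2\sqrt{\frac{3(H-\Lambda)}n}+O\left(\frac{\log n}{\sqrt n}\right).
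\end{equation}

\emph{Step 2: divisibility.} Let $v$ be a vertex and $w=|B_i(v)|$. Condition on $\bX\in B(v)$ and on $\bX_{-i}$, which fixes $D_i$. Almost surely, the leaves below $v$ divide $B_i(v)$ into sets of measures $\mu_k$ with $\sum_k\mu_k=w$. By \eqref{eq:dev},
\[
\dist(\mu_k,D_i\mathbb Z)\le\min(\mu_k,|\mu_k-D_i|)\le2\mu_k\dev{\mu_k/D_i}.
\]
Distance to $D_i\mathbb Z$ is continuous and subadditive. Summing over $k$ gives
\begin{equation}\label{eq:div}
E[\xi_i\mid\bX\in B(v),\bX_{-i}]\ge\frac{\dist(w,D_i\mathbb Z)}{2w}.
\end{equation}

\emph{Step 3: early vertices.} Call $v$ \emph{$i$-early} if it is the first vertex on its path with $|B_i(v)|\le\epsilon$, and at least $n/2$ sides of $B(v)$ have measure greater than $\epsilon$. For fixed $i$, the rectangles of the $i$-early vertices are disjoint. Let $F_i$ be the event that the protocol visits one of them.

Only one side changes at each step. Hence $F_i$ occurs for each of the first $\lfloor n/2\rfloor$ sides that shrink to measure $\epsilon$ or less. By \eqref{eq:mean}, the expected number of sides that never do so is at most $nED/\epsilon\le n^{3/4}$. Thus
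\begin{equation}\label{eq:early}
\frac1n\sum_i\Pr[F_i]\ge\frac12-O(n^{-1/4}).
\end{equation}

\emph{Step 4: near-divisibility is unlikely.} Call $S_i$ \emph{typical} if $\sqrt n/K\le|S_i|\le K\sqrt n$. By the central limit theorem, this fails with probability at most $1/10$ for large $n$.

Fix an $i$-early vertex $v$, and let $w=|B_i(v)|\le\epsilon$. Call $S_i$ \emph{resonant at $v$} if it is typical and $\dist(w,D_i\mathbb Z)\le\eta\epsilon w$. We claim that, for large $n$,
\begin{equation}\label{eq:res}
\Pr[S_i\text{ is resonant at }v\mid\bX\in B(v)]\le1/10 .
\end{equation}

Put $z_k=nw/(2k)$. Resonance implies $\bigl||S_i|-z_k\bigr|\le\eta\epsilon z_k$ for some integer $k\ge1$. Typicality then forces $z_k\in[\sqrt n/(2K),2K\sqrt n]$. Distinct points $z_k,z_l$ in this range satisfy
\[
|z_k-z_l|=\frac{2|k-l|z_kz_l}{nw}\ge g:=\frac{n^{1/4}}{2K^2}.
\]
The resonant values of $S_i$ are therefore covered by intervals whose centers $\pm z_k$ are at least $g$ apart. Each interval has length at most $4\eta Kn^{1/4}=g/K^2$.

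Given $\bX\in B(v)$, the summands of $S_i$ are independent. A uniform variable on a set of measure greater than $\epsilon$ has variance at least $\epsilon^2/12$, because an interval minimizes the variance among sets of a given measure. Since $v$ is $i$-early, the conditional variance $\sigma^2$ of $S_i$ is at least $\sqrt n/24$. In particular $\sigma\ge g$.

By Chebyshev's inequality, $S_i$ is within $K\sigma$ of its conditional mean except with conditional probability $K^{-2}$. This window meets at most $2K\sigma/g+2\le(2K+2)\sigma/g$ of the intervals. By Berry--Esseen, each interval has conditional probability at most $(g/K^2+C)/\sigma$. So the probability in \eqref{eq:res} is at most
\[
\frac1{K^2}+(2K+2)\left(\frac1{K^2}+\frac Cg\right)=\frac{83}{1600}+O(n^{-1/4}),
\]
which proves the claim.

\emph{Step 5: the lower bound.} Let $G_i\subseteq F_i$ be the event that an $i$-early vertex is visited and $S_i$ is typical but not resonant there. By \eqref{eq:early} and Step 4, $\frac1n\sum_i\Pr[G_i]\ge1/4$ for large $n$. Within the rectangle of an $i$-early vertex, $G_i$ depends only on $\bX_{-i}$. We may therefore integrate \eqref{eq:div} over $G_i$, and obtain
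\[
\frac1n\sum_iE\xi_i\ge\frac{\eta\epsilon}{2}\cdot\frac1n\sum_i\Pr[G_i]\ge\frac\eta8n^{-1/4}.
\]
Comparison with \eqref{eq:xiup} gives $H-\Lambda\ge c\sqrt n$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(i) The upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:feedback}. If $d\ge n^{-1/4}$, the lower bound on $H^*$ follows from $H^*\ge n\Phi(ED)$ and Lemma~\ref{lem:basic}(e). If $d<n^{-1/4}$, then
\begin{equation}\label{eq:smallr}
0\le E\Phi(D)-E\log(1/D)\le2ED^2=O(n^{-1/2}),
\end{equation}
and it follows from $H^*\ge\Lambda$ and \eqref{eq:Lambda}. Since $ED\le2\delta$, we also have $R^*\ge H^*\ge n\Phi(ED)\ge n\log(1/\delta)-n$.

(ii) The formula for $R^*$ is a case of (i). Here $D=|V|$, so \eqref{eq:Lambda} and Lemma~\ref{lem:basic}(d) give
\[
\Lambda=\tfrac n2\log(6e^{\gE}n)+O(\log^2n).
\]
Theorem~\ref{thm:root} gives $H^*\ge\Lambda+c\sqrt n$. Theorem~\ref{thm:upper}, \eqref{eq:Lambda} and \eqref{eq:smallr} give $H^*\le\Lambda+C\sqrt n$.

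(iii) The formula for $H^*$ follows from (i) and Lemma~\ref{lem:basic}(e). For large $n$ we have $1<t<n-1$, so Lemma~\ref{lem:RH} gives $R^*\ge H^*+n$. Theorem~\ref{thm:feedback} gives the matching upper bound.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}
An $n$-fold antiderivative of $\ln|x|$ is $x^n(\ln|x|-\sum_{k\le n}1/k)/n!$. Integrating over the cube, with $0\log0=0$, gives
\[
\Lambda=\sum_{k=0}^n\frac{(-1)^{n-k}\binom nk}{(n-1)!}\bigl[k^n\log k-(k-t)^n\log|k-t|\bigr].
\]

\begin{example}
Let $\gamma=0$. For $n=2$ we get $\Lambda=4$, the optimum found in~\cite{V17,V19}. For $n=4$ we get $\Lambda=96-54\log3\approx10.41$, where the lower bound of~\cite{V19} is $4$. The linear system in~\cite[Thm.~1]{V19} shows that bit exchange then takes $20/7$ rounds on average. Hence $10.41\le H^*\le80/7<11.43$.
\end{example}

\begin{example}
Let $\gamma=1/10$. The optimal sum rate per node tends to $1+\log5\approx3.32$ bits. Since $D\to1/5$ in probability, the protocol of~\cite{V19} stops after three rounds with probability tending to one. In that case it spends $3(1+\log3)\approx7.75$ bits per node.
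\end{example}

\section{Summary and Conclusions}
\label{sec:summary}
For uniform inputs and equally likely classes, the factor $\log n$ in the cost of zero-error classification is unavoidable. A typical input has $|S|$ of order $\sqrt n$, and the $n$ sides of its rectangle must share this margin. The optimal sum rate is $\frac n2\log n+O(n)$, and the least entropy is $\frac n2\log(6e^{\gE}n)+\Theta(\sqrt n)$. For fixed $0<|\gamma|<1/2$, the corresponding costs per node tend to $1+\Phi(2|\gamma|)$ and $\Phi(2|\gamma|)$. At $\gamma=0$, we have not determined the coefficient of $n$ in the sum rate or the coefficient of $\sqrt n$ in the entropy.

\end{document}
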